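# THE MINIMAX RATE FOR THE SHAPE OF THE CONCENTRATION FUNCTION IN A MIXTURE OF TWO POORLY SEPARATED COMPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ independent real observations from a mixture of two unknown distributions with a varying concentration. The concentration function has mean bounded away from $0$ and $1$ and standard deviation at least $\tau$. Its shape satisfies a Hölder condition with known order $\beta\le1$ and constant $L$. The components differ by at least $\rho$ on some union of $k$ intervals. For known $k$ we construct a rank histogram estimator of the shape, up to sign, with mean square error $O((1+\nu)^{-2\beta/(2\beta+1)})$, where
$$\nu=\min\{N\tau^2\rho^2,\ N^2\tau^4\rho^4/k,\ N^5\tau^4\rho^6/k^4\}.$$
We prove that this rate cannot be improved if $L\ge40$, $\rho\le1/12$, and $\tau\le1/8$.

*2020 Mathematics Subject Classification.* Primary 62G20; Secondary 62G05, 62C20.

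*Key words and phrases.* Varying concentrations, shape of the concentration function, rank estimators, minimax rate.

## 1. INTRODUCTION

A population whose composition changes with time can be described by a mixture with varying concentrations. For two components, the observations $\xi_1,\dots,\xi_N$ are independent and
$$\mathsf P\{\xi_j\in A\}=w(j/N)G(A)+(1-w(j/N))H(A).$$
If $G$ and $H$ are unknown, one can in general recover only the centered and normalized version of $w$, called its shape, and only up to sign.

Projection estimators of the shape are constructed in [9] for the trigonometric basis and in [10] for the histogram basis. For a fixed model in $\mathbb R^d$ and a Hölder shape of order $\beta$, the best almost sure bound given by [10, Theorem 2.1] is $O((\ln N)^{1/4}N^{-\beta/(4\beta+2)})$. The simulations in [10] show that the error grows when the components become similar.

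We ask how the best possible accuracy depends on the way the components differ. The observations are real, and no smoothness is imposed on $G$ and $H$. We assume that they differ by at least $\rho$ on some unknown union of $k$ intervals. If their densities cross at most $k$ times, one may take $\rho$ to be the total variation distance. We also assume that the mean of $w$ is bounded away from $0$ and $1$ and that its standard deviation is at least $\tau$. The answer is expressed through the effective sample size
$$\nu=\min\{\nu_1,\nu_2,\nu_3\},\qquad \nu_1=N\tau^2\rho^2,\quad \nu_2=\frac{N^2\tau^4\rho^4}{k},\quad \nu_3=\frac{N^5\tau^4\rho^6}{k^4}.\tag{1}$$
For fixed $\beta\le1$ and a fixed Hölder constant $L\ge40$, the minimax root mean square error is of order $(1+\nu)^{-\beta/(2\beta+1)}$, uniformly in $N$, $k$, $\rho\le1/12$, and $\tau\le1/8$. The upper bound does not need the numerical restrictions on $L$, $\rho$, and $\tau$.

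The closest results concern testing. By [4, Theorem 1], deciding from two labelled samples whether $G=H$ or the two laws are separated as above takes on the order of $\sqrt k/\rho^2+k^{4/5}/\rho^{6/5}$ observations. This corresponds to the boundary $\nu\asymp1$ for constant $\tau$. The rate of estimation requires the behavior beyond this boundary, as well as the dependence on $\tau$. We borrow from [4] the use of partitions at several scales, a cubic inequality for a Lipschitz function, and the masking of informative intervals by uninformative ones. The idea of concealing distances by a random exponential scale comes from [5].

Analogues of $\nu_1$ and $\nu_2$ occur in the estimation of singular subspaces [3] and in likelihood-free testing for smooth or discrete distributions [6]. Close components are studied in [1] for hidden Markov models and in [8] for change points under Kolmogorov separation. Mixing proportions are estimated in [7] under tail conditions on the components. We do not know of an earlier minimax result for the shape with close components.

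## 2. STATEMENT OF THE PROBLEM AND CONSTRUCTION OF A RANK ESTIMATOR

Let $\xi_1,\dots,\xi_N$, $N\ge5$, be independent real random variables, where $\xi_j$ has the distribution $F_{j/N}$ and
$$F_t=w(t)G+(1-w(t))H=G_1+s\,u(t)\Delta .\tag{2}$$
Here $w\colon[0,1]\to[0,1]$ and
$$b=\int_0^1w(t)\,dt,\quad s=\|w-b\|_2,\quad u=\frac{w-b}{s},\quad G_1=bG+(1-b)H,\quad \Delta=G-H.$$
The function $u$ is the shape. The error of an estimator $v$ is
$$\operatorname{dist}(u,v)=\min_{\sigma=\pm1}\|u-\sigma v\|_2 .$$
By $\|\Delta\|_{(k)}$ we denote the supremum of $|\Delta(A)|$ over unions $A$ of at most $k$ intervals. Up to constant factors, this is the $\mathcal A_k$-distance used in [4].

Fix $\beta\in(0,1]$, $L\ge1$, and $b_0\in(0,1/2]$, and put $\alpha=2\beta/(2\beta+1)$. For an integer $k\ge1$, $\rho\in(0,1]$, and $\tau\in(0,1/2]$, let $\mathcal M(k,\rho,\tau)$ be the class of triples $(w,G,H)$ such that
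$$|u(t)-u(t')|\le L|t-t'|^\beta,\qquad b_0\le b\le1-b_0,\qquad s\ge\tau,\qquad\|\Delta\|_{(k)}\ge\rho .$$
Note that $|u|\le L$ and $s\le1/2$. In this section $c$ and $C$ denote positive constants depending only on $\beta$, $L$, and $b_0$.

As in [9, 10], the estimator is obtained from a leading vector of a matrix of quadratic statistics. Our matrix is rectangular, and its kernel is built from the data.

Let $n=2^J$ be the largest power of two with $5n\le N$, so that $n>N/10$. Each interval $((a-1)/n,a/n]$, $a=1,\dots,n$, contains at least five of the moments $j/N$. Denote the first five by $t_a^0,\dots,t_a^4$ and the corresponding observations by $\xi_a^0,\dots,\xi_a^4$. This gives five independent subsamples. Ties between observations are broken by independent uniform random variables.

Put $\eta_a=\xi_a^0$. The order statistics of this subsample divide the line into $n$ *cells*: cell $a$ is $(\eta_{(a)},\eta_{(a+1)}]$ for $a<n$, and cell $n$ is the rest of the line. For $0\le i\le J$, let $\mathcal C_i$ be the partition into $2^i$ *blocks*, each formed by $2^{J-i}$ cells with consecutive numbers. Let $T_i(x,y)$ be the indicator that $x$ and $y$ lie in the same block of $\mathcal C_i$. For $0\le r\le J$ put
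$$K_r=\sum_{i=r}^J\omega_{ri}T_i,\qquad \omega_{ri}=2^{\,r+(i-r)/4}+\sqrt{2^rn}\;\mathbb 1\{i=J\}.\tag{3}$$

Let $f_1,f_2,\dots$ be the nonconstant left continuous Haar functions in their usual order. If $l$ is a power of two, then $f_1,\dots,f_{l-1}$ is an orthonormal basis of the histograms with $l$ equal bins and zero integral. For $i,j<n$ put
$$d_{ij}^r=\frac1{n^2}\sum_{a,a'=1}^nf_i\Big(\frac an\Big)f_j\Big(\frac{a'}n\Big)K_r(\xi_a^1,\xi_{a'}^2),\tag{4}$$
and define $\tilde d_{ij}^r$ in the same way from subsamples 3 and 4. Let $l_0$ be the least power of two with $l_0^\beta\ge4L$, and let
$$\hat S_r=\Big(\sum_{i,j<l_0}(\tilde d_{ij}^r)^2\Big)^{1/2},\qquad\varphi_r(S)=\min\Big\{nS,\frac{n^2S^2}{2^r}\Big\}.$$

Given a set $\mathcal R\subset\{0,\dots,J\}$, let $\hat r$ maximize $\varphi_r(\hat S_r)$ over $\mathcal R$, and denote the maximum by $\hat\nu$. Let $\hat l$ be the least power of two not smaller than $\max\{l_0,\hat\nu^{1/(2\beta+1)}\}$, replaced by $n$ if it exceeds $n$. The estimator is
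$$u_N^*=\sum_{i<\hat l}\hat c_if_i,\tag{5}$$
where $\hat c$ is a unit left singular vector of the matrix $(d_{ij}^{\hat r})_{i<\hat l,\,j<l_0}$ corresponding to its largest singular value. If $n<l_0$, we put $u_N^*=f_1$.

The estimator depends on the observations only through their ranks. It does not use $\rho$, $\tau$, or $b_0$. Put $r(k)=\min\{J,\lceil\log_2k\rceil\}$.

**Theorem 2.1.** *Let $(w,G,H)\in\mathcal M(k,\rho,\tau)$, and let $\nu$ and $u_N^*$ be defined by (1) and (5).*

1. *If $\mathcal R=\{r(k)\}$, then*
$$\mathsf E\operatorname{dist}^2(u,u_N^*)\le C(1+\nu)^{-\alpha}.$$
2. *If $\mathcal R=\{0,\dots,J\}$, so that the estimator does not use $k$, then*
$$\mathsf E\operatorname{dist}^2(u,u_N^*)\le C\big(\nu^{-\alpha}+\nu^{-1}\ln N\big).$$
*In particular, the bound of assertion 1 remains valid when $\nu\ge(\ln N)^{2\beta+1}$.*

The proof uses four lemmas. Since $\operatorname{dist}^2(u,u_N^*)\le2$ and $\nu\le N$, we may assume throughout that $\nu\ge1$ and that $N$ exceeds a sufficiently large constant.

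Replace each observation $\xi$ by $G_1((-\infty,\xi))+UG_1(\{\xi\})$, where $U$ is its tie-breaking variable. This preserves the ranks almost surely, does not decrease $\|\Delta\|_{(k)}$, and makes $G_1$ uniform on $[0,1]$. Thus we may assume that $G$ and $H$ have densities on $[0,1]$ that are bounded by $1/b_0$ and whose sum is at least $1$. The density $\gamma$ of $\Delta$ satisfies $|\gamma|\le1/b_0$. We identify $0$ and $1$, so that cells and blocks become arcs of a circle.

Let $p_a$ be the density of $\eta_a$. For large $n$, the average of the numbers $w(t_a^0)$ lies in $[b_0/2,1-b_0/2]$. Hence, with $\kappa=b_0/4$,
$$p_a\le1/b_0,\qquad\sum_{a\ne a'}p_a\ge\kappa n\quad\text{for every }a'.\tag{6}$$
Let $\lambda_{a,m}$ be the length of the arc from $\eta_a$ to its $m$th successor. Given $\eta_a$, the number of other points in the arc of length $z<1$ starting at $\eta_a$ is a sum of independent indicators with mean at least $\kappa nz$. Chernoff's inequality gives
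$$\mathsf P\{\lambda_{a,m}>z\mid\eta_a\}\le e^{-\kappa nz/8},\qquad z\ge\frac{2m}{\kappa n}.\tag{7}$$
In particular, $\mathsf E(\lambda_{a,1}^q\mid\eta_a)\le Cn^{-q}$ for $1\le q\le4$. The same bounds hold for predecessors.

We write $\eta=(\eta_1,\dots,\eta_n)$ and
$$e_i=\sum_{B\in\mathcal C_i}\Delta(B)^2,\qquad S_r=s^2\sum_{i=r}^J\omega_{ri}e_i,\qquad v_i^m=\frac1n\sum_af_i\Big(\frac an\Big)u(t_a^m).$$

The first lemma is a standard perturbation bound.

**Lemma 2.1.** *Let $D=\theta xy^{\top}+W$, where $\theta>0$ and $x,y$ are unit vectors. If $\hat c$ is a leading unit left singular vector of $D$, then*
$$\min_{\sigma=\pm1}\|x-\sigma\hat c\|^2\le8\|W\|_F^2/\theta^2,$$
*where $\|\cdot\|_F$ is the Frobenius norm.*

*Proof.* The matrix $\hat c\hat c^\top D$ is a best approximation of $D$ of rank at most one, so $\|\hat c\hat c^\top D-\theta xy^\top\|_F\le2\|W\|_F$. Multiplying by $I-\hat c\hat c^\top$ gives $\theta^2(1-\langle x,\hat c\rangle^2)\le4\|W\|_F^2$. It remains to use $2-2|\langle x,\hat c\rangle|\le2(1-\langle x,\hat c\rangle^2)$. $\square$

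**Lemma 2.2.** *There is a random variable $Y=Y(\eta)\ge1$ with $\mathsf EY\le C$ such that, for all $r\le J$ and $i,j<n$,*
$$\mathsf E(d_{ij}^r\mid\eta)=S_rv_i^1v_j^2,\qquad\operatorname{Var}(d_{ij}^r\mid\eta)\le CY\Big(\frac{S_r}n+\frac{2^r}{n^2}\Big).$$
*The same holds for $\tilde d_{ij}^r$, with subsamples 3 and 4 in place of 1 and 2.*

*Proof.* Call a block $B\in\mathcal C_i$ long if its length $|B|$ exceeds $2^{1-i}/\kappa$, and put
$$Y=1+n^2\sum_{i=0}^J\ \sum_{B\in\mathcal C_i\text{ long}}|B|^3 .$$
The length of a block of $\mathcal C_i$ starting at $\eta_a$ is $\lambda_{a,m}$ with $m=2^{J-i}$. Summing over all $a$ and applying (7), we obtain
$$\mathsf EY\le1+C\sum_{m\ge1}m^3e^{-m/4}\le C.$$
A long block satisfies $|B|^2\le n|B|^3$. Treating long blocks separately, and writing $T_i\gamma(x)=\int T_i(x,y)\gamma(y)\,dy$, we get
$$\|T_i\|_2^2=\sum_{B\in\mathcal C_i}|B|^2\le CY2^{-i},\qquad\|T_i\gamma\|_2^2=\sum_{B\in\mathcal C_i}|B|\Delta(B)^2\le C2^{-i}e_i+\frac{CY}{n^2}.$$
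By (3),
$$\sum_i\omega_{ri}2^{-i/2}\le C2^{r/2},\qquad\sum_i\omega_{ri}2^{-i}\le C,\qquad\sum_i\omega_{ri}\le C\sqrt{2^rn}.$$
The triangle and Cauchy–Schwarz inequalities now yield
$$\|K_r\|_2^2\le CY2^r,\qquad s^2\|K_r\gamma\|_2^2\le C(S_r+Y2^r/n).\tag{8}$$

Since $\sum_af_i(a/n)=0$, representation (2) shows that the random signed measure $n^{-1}\sum_af_i(a/n)\delta_{\xi_a^m}$ has mean $sv_i^m\Delta$. The entry $d_{ij}^r$ is the integral of $K_r$ against the product of two independent measures of this kind, which gives the formula for the mean.

Write each measure as its mean plus a centered part. The densities of the observations are bounded, $|v_i^m|\le L$, and $\sum_af_i(a/n)^2=n$. Hence each term containing one centered factor has variance at most $Cs^2\|K_r\gamma\|_2^2/n$. The term containing two centered factors is a sum of uncorrelated variables and has variance at most $C\|K_r\|_2^2/n^2$. Apply (8). $\square$

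The next lemma shows that if the cells fail to approximate a set separating $G$ from $H$, then $e_J$ is large. The cubic inequality in its proof follows the idea of [4, Lemmas 8 and 9].

**Lemma 2.3.** *With probability at least $1-C/\nu$, at least one of the following holds:*

(a) *$|\Delta(A')|\ge\rho/4$ for some union $A'$ of at most $k$ runs of cells with consecutive numbers;*

(b) *$e_J\ge cn\rho^3/k^2$.*

*Proof.* Extend $\Gamma(x)=\int_0^x\gamma$ periodically to the line. By continuity of $\Gamma$, there is a union $A$ of at most $k$ disjoint intervals $(x_m,y_m]\subset(0,1]$ with $|\Delta(A)|\ge\rho$. Let $A'$ be the union of the cells whose initial points belong to $A$. Denote by $x^+$ the least point of $\{\eta_1,\dots,\eta_n\}+\mathbb Z$ exceeding $x$. Then
$$Z:=\Delta(A')=\sum_m\big(\Gamma(y_m^+)-\Gamma(x_m^+)\big).$$
Putting $\Phi(x)=\mathsf E\Gamma(x^+)-\Gamma(x)$, we have
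$$\mathsf EZ-\Delta(A)=\sum_m\big(\Phi(y_m)-\Phi(x_m)\big).$$

For $0\le x<y\le1$, it follows from (6) and (7) that
$$\mathsf E(y^+-x^+)=\sum_a\mathsf E\,\lambda_{a,1}\mathbb 1\{x<\eta_a\le y\}\le C(y-x).$$
Thus $\Phi$ is Lipschitz with a constant $C_1\le C$. Put $\delta_m=|\Phi(y_m)-\Phi(x_m)|$. At one endpoint of $[x_m,y_m]$ we have $|\Phi|\ge\delta_m/2$, so $|\Phi|\ge\delta_m/4$ on a subinterval of length $\delta_m/(4C_1)$. Therefore $\delta_m^3\le64C_1\int_{x_m}^{y_m}\Phi^2$, and Hölder's inequality gives
$$|\mathsf EZ-\Delta(A)|^3\le k^2\sum_m\delta_m^3\le Ck^2\int_0^1\Phi^2.\tag{9}$$

Define $x^{+a}$ in the same way as $x^+$, with $\eta_a$ deleted. We have $x^{+a}=x^+$ for all $a$ except one. By (6) and Jensen's inequality,
$$\mathsf Ee_J=\int_0^1\mathsf E\sum_ap_a(x)\big(\Gamma(x^{+a})-\Gamma(x)\big)^2dx\ge\kappa n\int_0^1\Phi^2.\tag{10}$$

We use the Efron–Stein inequality in the form $\operatorname{Var}X\le\sum_a\mathsf E(X-X_a)^2$, where $X_a$ is any function of the variables other than $\eta_a$ (see [2, Theorem 3.1]). Deleting $\eta_a$ merges the cell $B$ ending at $\eta_a$ with the cell $B'$ starting there. This changes $Z$ by at most $|\Delta(B')|$ and $e_J$ by $2|\Delta(B)\Delta(B')|$. The moment bounds following (7) imply
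$$\operatorname{Var}Z\le C/n,\qquad\operatorname{Var}e_J\le C/n^3 .$$

If $|\mathsf EZ-\Delta(A)|\le\rho/2$, then by Chebyshev's inequality (a) fails with probability at most $C/(n\rho^2)$. Otherwise (9) and (10) give $\mathsf Ee_J\ge cn\rho^3/k^2$, and
$$\mathsf P\{e_J<\mathsf Ee_J/2\}\le Ck^4/(n^5\rho^6).$$
Both bounds are at most $C/\nu$. $\square$

**Lemma 2.4.** *If $r=r(k)$, then $\mathsf P\{\varphi_r(S_r)<c\nu\}\le C/\nu$.*

*Proof.* We work on the event of Lemma 2.3 and use the inequalities
$$\min\{z,z^2\}\varphi_r(S)\le\varphi_r(zS)\le\max\{z,z^2\}\varphi_r(S),\qquad z>0.\tag{11}$$

First let $k\le n$, so that $k\le2^r<2k$. In case (a), split each run into maximal blocks of levels $i\ge r$. A run contributes at most two blocks of each level $i>r$, and level $r$ has only $2^r$ blocks. Hence
$$\frac\rho4\le\sum_{i=r}^J(2^{r+1}e_i)^{1/2}\le\Big(\sum_{i=r}^J\frac{2^{r+1}}{\omega_{ri}}\Big)^{1/2}\Big(\sum_{i=r}^J\omega_{ri}e_i\Big)^{1/2}\le\frac{C\sqrt{S_r}}s .$$
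In case (b), $S_r\ge s^2\sqrt{kn}\,e_J\ge c\tau^2\rho^3(n/k)^{3/2}$. In either case $S_r\ge cS_*$, where
$$S_*=\tau^2\rho^2\min\{1,\theta\},\qquad\theta=\rho(n/k)^{3/2}.$$
If $\theta\ge1$, then $\varphi_r(S_*)\ge c\min\{\nu_1,\nu_2\}$. If $\theta<1$, then $nS_*/k\le\theta^3<1$, and so $\varphi_r(S_*)=n^2S_*^2/2^r\ge c\nu_3$.

Now let $k>n$, so that $r=J$. Here (a) implies $e_J\ge\rho^2/(16n)\ge n\rho^3/(16k^2)$. Thus in both cases $S_J=2s^2ne_J\ge cS_*$ with $S_*=\tau^2\rho^3n^2/k^2\le1$, and $\varphi_J(S_*)=nS_*^2\ge c\nu_3$. $\square$

*Proof of Theorem 2.1.* It suffices to show that, whenever $r(k)\in\mathcal R$,
$$\mathsf E\operatorname{dist}^2(u,u_N^*)\le C(\nu^{-\alpha}+|\mathcal R|/\nu).\tag{12}$$

The function $u_l^m=\sum_{i<l}v_i^mf_i$ is the projection of the step function with values $u(t_a^m)$ onto the span of $f_1,\dots,f_{l-1}$. For a power of two $l$ with $l_0\le l\le n$, the Hölder condition gives
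$$\|u_l^m-u\|_2\le Ln^{-\beta}+Ll^{-\beta}\le2Ll^{-\beta}\le1/2.\tag{13}$$

Put $\nu^*=\max_{r\in\mathcal R}\varphi_r(S_r)$. By Lemma 2.4, the event $\{\nu^*<c\nu\}$ contributes at most $C/\nu$ to the risk. Fix $\eta$ outside this event, and define $\bar S_r\ge S_r$ by $\varphi_r(\bar S_r)=\nu^*$ for $r\in\mathcal R$. By Lemma 2.2, the conditional variances of $d_{ij}^r$ and $\tilde d_{ij}^r$ are at most $CY\bar S_r^2/\nu^*$.

The conditional mean of $(\tilde d_{ij}^r)_{i,j<l_0}$ has Frobenius norm $\theta S_r$, where $\theta=\|u_{l_0}^3\|_2\|u_{l_0}^4\|_2\in[1/4,9/4]$. Therefore
$$|\hat S_r-\theta S_r|\le\bar S_r/100\quad\text{for all }r\in\mathcal R,\tag{14}$$
except on an event of conditional probability at most $CY|\mathcal R|/\nu^*$.

Assume (14). Then $\hat S_r\le3\bar S_r$ for all $r\in\mathcal R$, while $\hat S_r\ge\bar S_r/5$ for a level attaining $\nu^*$. By (11),
$$\nu^*/25\le\hat\nu\le9\nu^*.$$
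Using (11) again gives $\hat S_{\hat r}\ge\bar S_{\hat r}/25$, and then (14) gives $S_{\hat r}\ge\bar S_{\hat r}/75$. Since $1\le\nu\le10n$, we also have
$$c\nu^{1/(2\beta+1)}\le\hat l\le C(\nu^*)^{1/(2\beta+1)}.$$

Now fix subsamples 3 and 4 as well. The matrix defining (5) has fewer than $\hat l\,l_0$ entries. Its conditional mean has rank one, with singular value at least $S_{\hat r}/4$ and left singular vector corresponding to $u_{\hat l}^1/\|u_{\hat l}^1\|_2$. By (13), this function lies within $4L\hat l^{-\beta}$ of $u$. Lemma 2.1 bounds the conditional risk by
$$C\big(\hat l^{-2\beta}+Y\hat l/\nu^*\big)\le CY\nu^{-\alpha}.$$
Taking expectations and using $\mathsf EY\le C$ proves (12). $\square$

For fixed $G\ne H$ on the line and a fixed nonconstant Hölder function $w$, Theorem 2.1 with $k=1$ gives the root mean square rate $N^{-\beta/(2\beta+1)}$. This exponent is twice that of the almost sure bound in [10].

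## 3. THE LOWER BOUND FOR THE RISK

In this section $c$ and $C$ denote absolute positive constants.

**Theorem 3.1.** *Let $L\ge40$, $\rho\le1/12$, and $\tau\le1/8$. Then, for all $N$ and $k$ and for every estimator $\hat u$, possibly randomized,*
$$\sup_{\mathcal M(k,\rho,\tau)}\mathsf E\operatorname{dist}^2(u,\hat u)\ge c(1+\nu)^{-\alpha}.$$
*The bound remains true if the supremum is restricted to triples with $b=1/2$ and $s=\tau$ for which $G$ and $H$ have densities and $\|G-H\|_{(k)}$ equals the total variation distance.*

We need two lemmas. The first provides a symmetric law with a random center such that two observations reveal almost nothing about whether the center lies between them. It is a variant of the random stretching in [5].

**Lemma 3.1.** *Let $\zeta$ be uniform on $[0,R]$, let $X_1,X_2$ be uniform on $[0,T]$, and let $\epsilon_1,\epsilon_2$ be symmetric signs, all independent. Put $x_j=\zeta+\epsilon_je^{X_j}$. For every $\vartheta>0$ one can choose $T$ and $R$ so that*
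$$\mathsf E\big(\mathsf E(\epsilon_1\epsilon_2\mid x_1,x_2)\big)^2\le\vartheta .$$

*Proof.* The left side is at most $\mathsf E|\mathsf E(\epsilon_1\epsilon_2\mid x_1,x_2)|$. This is the total variation distance between the laws of $(x_1,x_2-x_1)$ given $\epsilon_1\epsilon_2=1$ and given $\epsilon_1\epsilon_2=-1$. In each law, replacing $x_1$ by an independent variable uniform on $[0,R]$ makes a change of at most $e^T/R$.

Under either condition $x_2-x_1$ is symmetric, and
$$\ln|x_2-x_1|=\max\{X_1,X_2\}+\ln(1\mp e^{-d}),\qquad d=|X_1-X_2|.$$
Given $d$, the maximum is uniform on $[d,T]$. The distance is therefore at most
$$\frac{2e^T}R+\mathsf E\min\Big\{1,\ \frac1{T-d}\ln\frac{1+e^{-d}}{1-e^{-d}}\Big\}.$$
The law of $d/T$ does not depend on $T$ and is concentrated on $(0,1)$. By dominated convergence, the expectation tends to zero as $T\to\infty$. Choose $T$ first and then $R$. $\square$

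By a *prior* we mean a random pair $(\mu,\chi)$, where $\mu$ is a finite absolutely continuous measure with $\mu(\mathbb R)\ge1$ and $\chi$ is a function with $|\chi|\le1$ and $\int\chi\,d\mu=0$. Put
$$P_z=\frac{(1+z\chi)\mu}{\mu(\mathbb R)},\qquad G=P_1,\qquad H=P_{-1},\qquad\varepsilon=4\tau\le\frac12 .$$
For $l\ge1$, $h\in(0,1)$, and $\sigma=\pm1$, consider four Poisson processes, independent given $(\mu,\chi)$, with intensities
$$100N(1\pm\varepsilon\chi)\mu,\qquad\frac{100N}l(1\pm\sigma h\varepsilon\chi)\mu.\tag{15}$$
Let $Q_\sigma$ be their joint law averaged over the prior.

We write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\mathsf H^2$ is subadditive over products and that $\mathsf H$ dominates the total variation distance [11, Section 2.4].

**Lemma 3.2.** *Under the assumptions of Theorem 3.1 there is a prior such that*

(a) *with probability at least $0.9$, the value $\|G-H\|_{(k)}$ equals the total variation distance and is at least $\rho$;*

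(b) *$\mathsf H^2(Q_1,Q_{-1})\le C(1+\nu)h^2/l$ for all $l$ and $h$.*

*Proof.* **Case 1:** $\nu=\nu_1$ or $\nu_1\le10^6$. Let $\mu$ be Lebesgue measure on $[0,1]$, and let $\chi$ equal $\rho$ and $-\rho$ on its two halves. Then (a) holds. For Poisson processes, $\mathsf H^2$ is at most the same expression computed for the intensities. This gives $\mathsf H^2\le C\nu_1h^2/l$.

In the remaining cases the line is divided into *zones*. The restrictions of $(\mu,\chi)$ to different zones are independent. In each zone $(\mu,-\chi)$ has the same law as $(\mu,\chi)$, and $|\chi|\le\chi_0$ for a constant $\chi_0\le1$. We first bound the contribution of one zone.

Superpose the processes (15), and mark each point by $z\in\{1,-1,h,-h\}$ according to its process. The locations have intensity $\Lambda\mu$, where $\Lambda=200N(1+1/l)$, and their law does not depend on $\sigma$. Given $(\mu,\chi)$ and the locations, the marks are independent. The mark at $x$ equals $z$ with probability $q(z)(1+\varepsilon z^{(\sigma)}\chi(x))$, where
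$$q(\pm1)=\frac{100N}\Lambda,\qquad q(\pm h)=\frac{100N}{l\Lambda}\le\frac1{2l},\qquad z^{(\sigma)}=\begin{cases}z,&|z|=1,\\ \sigma z,&|z|=h.\end{cases}$$

Let $x=(x_1,\dots,x_m)$ be the points in the zone, listed in random order. Given $x$, the density of their marks with respect to $q^{\otimes m}$ is
$$\mathcal L_\sigma=\mathsf E\Big(\prod_{j=1}^m\big(1+\varepsilon z_j^{(\sigma)}\chi(x_j)\big)\Bigm|x\Big)=\sum_{V\subset\{1,\dots,m\}}\varepsilon^{|V|}M_V\prod_{j\in V}z_j^{(\sigma)},$$
where $M_V=\mathsf E(\prod_{j\in V}\chi(x_j)\mid x)$. By symmetry, $M_V=0$ when $|V|$ is odd.

Put $y=\varepsilon^2\chi_0^2\le1/4$. Averaging the products for $\chi$ and $-\chi$ and comparing the arithmetic and geometric means, we obtain
$$\mathcal L_\sigma\ge(1-y)^{m/2}\ge(1+y)^{-m}.$$
The differences $\prod_{V}z_j^{(1)}-\prod_Vz_j^{(-1)}$ for distinct $V$ are orthogonal under $q^{\otimes m}$. Such a difference vanishes unless $|z_j|=h$ for some $j\in V$, so its mean square is at most $4|V|h^2/l$. Since
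$$(\sqrt{\mathcal L_1}-\sqrt{\mathcal L_{-1}})^2\le\frac{(\mathcal L_1-\mathcal L_{-1})^2}{4\min_\sigma\mathcal L_\sigma},$$
the zone contributes at most $\Theta h^2/l$ to $\mathsf H^2$, where
$$\Theta=\mathsf E\Big[(1+y)^m\sum_{|V|\ge2}|V|\,\varepsilon^{2|V|}M_V^2\Big].\tag{16}$$
We shall also use
$$\sum_{|V|\ge2}|V|\,y^{|V|}=my\big((1+y)^{m-1}-1\big)\le m(m-1)y^2(1+y)^{m-2}.\tag{17}$$

**Case 2:** $\nu=\nu_2$. Then $N\tau^2\rho^2\le k$. Let $\mu$ be Lebesgue measure on $[0,1]$, divided into $k$ equal zones. In each zone let $\chi=\rho$ on a randomly chosen half and $\chi=-\rho$ on the other half. Then (a) holds.

Here $\chi_0=\rho$ and $|M_V|\le\rho^{|V|}$. The number $m$ is Poisson with mean $\lambda=\Lambda/k$, and $\lambda y\le C$. By (16) and (17),
$$\Theta\le y^2\,\mathsf E\big[m(m-1)(1+y)^{2m-2}\big]\le2\lambda^2y^2e^{3\lambda y}\le C\nu_2/k .$$
Summing over the zones gives (b).

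**Case 3:** $\nu=\nu_3$ and $\nu_1>10^6$. The inequality $\nu_3\le\nu_2$ means that $N^3\rho^2\le k^3$. Hence $N\rho\le k$ and $k>100$. Also $N>10^6$.

Take $T$ and $R$ from Lemma 3.1 with $\vartheta=1/(k+N)$, and let $\Omega_\zeta$ be the conditional law of $x_1$ given $\zeta$. As zones we use $k+N$ disjoint translates of $[-e^T,R+e^T]$. Each zone receives its own independent $\zeta$ and, independently, one of three types, described in its own coordinates:

- With probability $k/(2(k+N))$ it is *active*: $\mu=(12\rho/k)\Omega_\zeta$ and $\chi(x)=\pm\operatorname{sign}(x-\zeta)$, with a symmetric random sign.
- With probability $N/(2(k+N))$ it is *passive*: $\mu=\Omega_\zeta/N$ and $\chi=0$.
- Otherwise it is empty: $\mu=0$ and $\chi=0$.

Outside the zones, add a fixed absolutely continuous measure of mass $1$ on which $\chi=0$. It contributes nothing to $\mathsf H^2$.

By Chebyshev's inequality, with probability at least $1-8/k-2/N\ge0.9$ there are between $k/4$ and $k$ active zones and at most $N$ passive ones. On this event $\mu(\mathbb R)\le3$. The total variation distance is attained on a set consisting of one interval in each active zone, and it is at least $(k/4)(12\rho/k)/3=\rho$. This proves (a).

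Take $\chi_0=1$. Put $\lambda_1=12\Lambda\rho/k\le C$ and $\lambda_0=\Lambda/N\in[200,400]$. The probabilities that a zone contains $m$ points and is active or passive are, respectively,
$$\pi_1(m)=\frac k{2(k+N)}\frac{e^{-\lambda_1}\lambda_1^m}{m!},\qquad\pi_0(m)=\frac N{2(k+N)}\frac{e^{-\lambda_0}\lambda_0^m}{m!}.$$
Given $m\ge1$, the locations have the same law for both types. Hence, for nonempty $V$,
$$|M_V|\le\mathsf P\{\text{the zone is active}\mid x\}=\frac{\pi_1(m)}{\pi_0(m)+\pi_1(m)}.$$
For $m=2$, the value $M_{\{1,2\}}$ is this ratio multiplied by the conditional expectation in Lemma 3.1. Thus $m=2$ contributes at most $C\vartheta$ to (16). Applying (17) for $m\ge3$, we obtain
$$\Theta\le C\vartheta+\varepsilon^4\sum_{m\ge3}m^22^m\frac{\pi_1(m)^2}{\pi_0(m)}\le C\vartheta+\frac{C\varepsilon^4k^2}{(k+N)N}\sum_{m\ge3}\frac{m^2(2\lambda_1^2)^m}{m!}.$$
The last sum is at most $C\lambda_1^6\le C(N\rho/k)^6$. Therefore $\Theta\le C(1+\nu_3)/(k+N)$, and summing over the zones gives (b). $\square$

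*Proof of Theorem 3.1.* We use Assouad's method [11]. Take the prior of Lemma 3.2, and put
$$l=\lceil\nu^{1/(2\beta+1)}\rceil\le N,\qquad h=c_1l^{-\beta}.$$
Since $(1+\nu)h^2/l\le2c_1^2$, we can choose an absolute constant $c_1\in(0,1)$ such that $\mathsf H(Q_1,Q_{-1})\le1/5$.

Divide $(1/2,1]$ into equal intervals $I_1,\dots,I_l$, and put
$$\psi_0(t)=\sin(4\pi t)\mathbb 1\{t\le1/2\},\qquad\psi_i(t)=\sin(4\pi lt)\mathbb 1\{t\in I_i\}.$$
For $\boldsymbol\sigma\in\{-1,1\}^l$ let
$$u_{\boldsymbol\sigma}=\sqrt{4-h^2}\,\psi_0+h\sum_{i=1}^l\sigma_i\psi_i,\qquad w_{\boldsymbol\sigma}=\frac12+\tau u_{\boldsymbol\sigma}.$$
Each $u_{\boldsymbol\sigma}$ has zero integral and unit norm, is bounded by $2$, and has Hölder constant at most $12\pi<40$. On the event in Lemma 3.2(a), the triple $(w_{\boldsymbol\sigma},G,H)$ thus belongs to the restricted class in the theorem. Let $\boldsymbol\sigma$ be uniformly distributed and independent of the prior.

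Choose $\tilde u=\pm\hat u$ with $\langle\tilde u,\psi_0\rangle\ge0$. Then $\|\tilde u+u_{\boldsymbol\sigma}\|_2\ge\sqrt3/2$, and so
$$\|\tilde u-u_{\boldsymbol\sigma}\|_2\le\|\tilde u+u_{\boldsymbol\sigma}\|_2+2\le4\|\tilde u+u_{\boldsymbol\sigma}\|_2.$$
Let $\hat\sigma_i\in\{-1,1\}$ be the sign of $\langle\tilde u,\psi_i\rangle$. Since $\|\psi_i\|_2^2=1/(4l)$, Bessel's inequality gives
$$\operatorname{dist}^2(u_{\boldsymbol\sigma},\hat u)\ge\frac1{16}\|\tilde u-u_{\boldsymbol\sigma}\|_2^2\ge\frac{h^2}{64l}\sum_{i=1}^l\mathbb 1\{\hat\sigma_i\ne\sigma_i\}.\tag{18}$$

Fix $i$ and all signs other than $\sigma_i$. We have $F_t=P_{\varepsilon u_{\boldsymbol\sigma}(t)/2}$. For $t\notin I_i$, this is a mixture of $P_\varepsilon$ and $P_{-\varepsilon}$ with known weights. For $t\in I_i$, it is a mixture of $P_{\sigma_ih\varepsilon}$ and $P_{-\sigma_ih\varepsilon}$ with the known weights $(1\pm\psi_i(t)/2)/2$.

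Given the prior and their number, the points of each process in (15), with $\sigma=\sigma_i$, are independent draws from the corresponding one of these four laws. The sample can therefore be generated by choosing a process for each $j$ with the stated weights and taking an unused point from it at random. This requires at most $N$ points from each of the first two processes and at most $2N/l$ from each of the last two. The conditional mean sizes of the processes are at least $100N$ and $100N/l$, respectively. By Chebyshev's inequality, the probability that some process has too few points is at most $0.05$.

Any test between $Q_1$ and $Q_{-1}$ has average error probability at least $(1-\mathsf H(Q_1,Q_{-1}))/2\ge0.4$. Hence $\mathsf P\{\hat\sigma_i\ne\sigma_i\}\ge0.35$. Integrating (18) over the event in Lemma 3.2(a), we conclude that the maximal risk is at least
$$\frac{h^2}{64}(0.35-0.1)\ge c(1+\nu)^{-\alpha}.\qquad\square$$

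Theorems 2.1 and 3.1 give the following criterion.

**Corollary 3.1.** *Fix $\beta$, $b_0$, and $L\ge40$, and let $k$, $\rho\le1/12$, and $\tau\le1/8$ depend on $N$. Then*
$$\inf_{\hat u}\sup_{\mathcal M(k,\rho,\tau)}\mathsf E\operatorname{dist}^2(u,\hat u)\asymp(1+\nu)^{-2\beta/(2\beta+1)}.$$
*This risk tends to zero if and only if*
$$N\Big/\Big(\frac{\sqrt k}{\tau^2\rho^2}+\frac{k^{4/5}}{\tau^{4/5}\rho^{6/5}}\Big)\to\infty .$$

Under the same assumptions, the minimax risk for known $G$ and $H$ is of order $(1+\nu_1)^{-\alpha}$. For the upper bound, apply Theorem 2.1 with $k=1$ to the indicators $\mathbb 1\{\xi_j\in A\}$ of a separating set. For the lower bound, repeat the above proof with $\nu_1$ in place of $\nu$ and the nonrandom prior of Case 1. Since $\nu=\nu_1$ when $N\tau^2\rho^2\ge k$, in that range ignorance of the components costs only a constant factor.

## 4. THE BEHAVIOR OF THE RISK IN TWO EXAMPLES

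**Example A.** The simulations in [10] use $w(t)=4(t-1/2)^2$, for which $b=1/3$ and $s^2=4/45$. The law $G$ is uniform on $[0,1]$, and $H$ is uniform either on $[1/4,3/4]$ or on $[1,2]$. Then $\|G-H\|_{(1)}$ equals $1/2$ or $1$. For $N\ge45$, formula (1) with $k=1$ and $\tau=s$ gives $\nu=N/45$ or $\nu=4N/45$, respectively. Thus the first pair needs four times as many observations to obtain the same bound from Theorem 2.1.

**Example B.** Let $k\to\infty$, $N\asymp k^x$, $\tau=1/8$, and $\rho=k^{-1/10}$, and let $L\ge40$. All three terms of (1) occur.

| Range of $x$ | Smallest term | Order of $1+\nu$ |
|---|---|---|
| $0<x\le23/25$ | $\nu_3$ | $1$ |
| $23/25<x<16/15$ | $\nu_3$ | $k^{5x-23/5}$ |
| $16/15<x<6/5$ | $\nu_2$ | $k^{2x-7/5}$ |
| $x>6/5$ | $\nu_1$ | $k^{x-1/5}$ |

For $23/25<x<1$, the shape is estimated consistently although there are far fewer observations than intervals.

If instead $\rho=1/12$ and $\tau=k^{-1/10}$, the product $\tau\rho$ keeps its order, but the consistency threshold moves from $x=23/25$ to $x=22/25$. The size of the varying term $su(t)\Delta$ in (2) therefore does not by itself determine the difficulty of the problem.

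## 5. CONCLUDING REMARKS

For real observations, and under the assumptions of Corollary 3.1, we found the minimax risk for the shape of the concentration function up to constant factors. It is attained by a histogram estimator based on ranks. For constant $\tau$, the sample size at which estimation becomes possible has the same order as that needed in [4] to distinguish the components from labelled samples.

The estimator requires $\beta$ and $L$ to be known. When $k$ is unknown, we proved the optimal rate for $\nu\ge(\ln N)^{2\beta+1}$ and do not claim that this condition is necessary. The densities used to obtain $\nu_3$ in the lower bound are highly irregular, so narrower classes of components may admit faster rates. For observations in $\mathbb R^d$, Theorem 2.1 applies to any fixed real statistic whose laws under the two components are separated. The multivariate minimax rate is not determined here.
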